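\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}

\title{Domain Size Asymptotics of\\ Relational Dependency Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The log-linear proportion equation of Schulte et al.\ turns a template Bayesian network into a relational dependency network (RDN). It uses proportions instead of counts, so its conditional probabilities do not refer to the number $n$ of individuals. We ask whether the joint distribution also forgets $n$ as $n$ grows, as it does in acyclic models with such features. We define the feedback gain of a template, a spectral radius, and prove that query probabilities converge if the gain is at most 1. With a gain arbitrarily close to 1, the network can compute with $n$. Up to $o(1)$, the marginals of RDNs are exactly the sequences that are bounded away from 0 and 1 and computable in space polynomial in $n$. For example, one fixed template gives a ground atom probability near $0.99$ when $n$ is a large prime and near $0.01$ when $n$ is a large composite. Convergence is undecidable. The templates use no quantifiers, equality, evidence or zero probabilities.
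\end{abstract}

\section{Introduction}
A relational model is often learned on one population and applied to another of a different size. With counts as features, its predictions can degenerate as the population grows \cite{Poole2014}. Schulte et al.\ \cite{Schulte2014} construct relational dependency networks from Bayesian networks (BNs) with \emph{proportions} as features. Later work proved that continuous dependence on proportions makes query probabilities converge in acyclic models \cite{Weit2021,Weit2022,KW2022}. The purpose of a dependency network, however, is to allow cycles. We ask how the joint distribution of such a network can depend on the domain size. There are two results.
\begin{enumerate}
\item A convergence law for all templates whose feedback gain is at most 1. The constant 1 is optimal.
\item An exact characterization of the possible dependence on the domain size in general. Apart from staying away from 0 and 1, the only constraint is computability in polynomial space.
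\end{enumerate}

\section{Relational Dependency Networks and Their Joint Distributions}

\subsection{Templates and the proportion equation}
The domain is $[n]=\{1,\dots,n\}$. Functors have positive arity and values $\pm1$. Some are \textbf{relationships}, for which $+1$ means true. The others are \textbf{attributes} of individuals or of tuples. A \textbf{template} is a BN with positive conditional probabilities, each of whose nodes is a functor applied to distinct variables. Each functor $f$ has a \textbf{main node} $T_f$. Its other nodes are \textbf{auxiliary} and have no parents \cite{SKM2012}. In the worked example of \cite{Schulte2014}, the main node is $\mathit{gender}(A)$, and $\mathit{gender}(B)$ is auxiliary.

A \textbf{family} $F$ is a node together with its parents, and $\theta_F$ is its conditional probability table. Fix a ground atom $\xi=f(\vec a)$, and values for all other ground atoms. For a family $F\ni T_f$, consider the groundings of its variables that send $T_f$ to $\xi$. A grounding is \textbf{relevant} if it makes all relationship nodes of $F$ other than $T_f$ true. The proportion equation \cite{Schulte2014} gives $\xi=t$ a \textbf{Gibbs probability} proportional to $\exp S_t$, where
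\[
S_t=\sum_{F\ni T_f}\bigl(\text{mean of $\ln\theta_F$ over the relevant groundings when $\xi=t$}\bigr).
\]
A family without relevant groundings contributes 0. We call $h_\xi=(S_{+1}-S_{-1})/2$ the \textbf{field} of $\xi$. The Gibbs probability of $+1$ is $(1+\tanh h_\xi)/2$. Fields are bounded uniformly in $n$, so the infimum $p_0$ of all Gibbs probabilities is positive.

\subsection{The joint distribution}
The Gibbs probabilities need not be the conditionals of any distribution \cite{Schulte2014}. The joint distribution of a dependency network is therefore defined by Gibbs sampling \cite{Heckerman2000,Neville2007}. We use the random scan \cite{TA2021}, which imposes no order on the individuals. Equivalently, each ground atom is resampled at the times of its own Poisson process of rate 1. This chain has a unique stationary distribution $P_n$, which is invariant under permutations of $[n]$.

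A \textbf{query} is a Boolean combination of ground atoms, each with distinct arguments. A template is \textbf{rational} if each of its conditional distributions has rational probabilities or rational log-odds.

\section{The Feedback Gain and a Convergence Law}
For a family $F\ni T_f$, put
\[
\psi_F=\tfrac12\ln\frac{\theta_F|_{T_f=+1}}{\theta_F|_{T_f=-1}}.
\]
We set the other relationship nodes of $F$ to true, let $k_F$ be their number, and view $\psi_F$ as a function of the other attribute nodes. For an attribute node $V$, let $w(F,V)$ be half the largest change of $\psi_F$ caused by flipping $V$. For a relationship node $V$, let $w(F,V)=(\max\psi_F-\min\psi_F)/2$.

\begin{definition}[Feedback Gain]
The \textbf{gain} of a template is the spectral radius of the matrix $I$, indexed by functors, with entries
\[
I_{fg}=\sum_{F\ni T_f}p_0^{-k_F}\sum_{\substack{V\in F\setminus\{T_f\}\\ V\text{ has functor }g}}w(F,V).
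\]
\end{definition}

\paragraph{Example.}
If no functor influences itself, directly or indirectly, the gain is 0. Consider instead $\mathit{gender}(B)\to\mathit{gender}(A)$, where the child agrees with the parent with probability $\theta$. Its gain is $\frac12|\ln(\theta/(1-\theta))|$, which is at most 1 for $0.12\le\theta\le0.88$.

\begin{theorem}\label{thm:conv}
If the gain is at most 1, then $\lim_nP_n(q)$ exists for every query $q$.
\end{theorem}

\section{Characterizing the Dependence on Domain Size}

\begin{theorem}\label{thm:main}
Let $\rho>1$ be rational. The following conditions on a real sequence $(p_n)$ are equivalent.
\begin{enumerate}
\item[(a)] For some rational template and ground atom $\xi$, $P_n(\xi=+1)-p_n\to0$.
\item[(b)] For some rational $\alpha>0$ there are rationals $r_n\in[\alpha,1-\alpha]$, computable in space polynomial in $n$, with $r_n-p_n\to0$.
\item[(c)] Condition (a) holds for a unary atom and a template that has no relationships and has gain less than $\rho$.
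\end{enumerate}
The template in (c) can be computed from $\rho$, $\alpha$, a machine for $r_n$, and its space bound.
\end{theorem}

In (c) every grounding is relevant. The result thus does not depend on the treatment of false relationships or on small denominators.

\begin{corollary}
For each $\rho>1$, the following hold for the marginals $P_n(\xi=+1)$ of rational templates with gain less than $\rho$.
\begin{enumerate}
\item One such marginal is $0.99+o(1)$ for prime $n$ and $0.01+o(1)$ otherwise.
\item Convergence is undecidable. Given that the limit exists and is $0.01$ or $0.99$, it is undecidable which value it has.
\item The limits that occur are exactly the numbers in $(0,1)$ that are limits of computable rational sequences. Some of them are uncomputable.
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 is immediate. For part 2, let $r_n=0.01$ if a given Turing machine has not halted within $n$ steps. Once it has halted, let $r_n$ alternate between $0.01$ and $0.99$ for the first claim, and equal $0.99$ for the second. For part 3, let $r_n$ be the last term of the given sequence produced within $n$ steps, clipped to a suitable $[\alpha,1-\alpha]$. The converse follows from (b). \qed
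\end{proof}

The main work is to prove that (b) implies (c). A single atom cannot store a bit, because each update gives it either value with probability at least $p_0$. We therefore store information in averages over large blocks of atoms. The gain bound leaves room only for weak couplings between blocks, so we run each block at its critical point, where weak signals can steer it. The stationary distribution provides neither an initial state nor an order on the individuals. The network has to find an order and start the computation by itself. Finally, the network needs access to $n$.

\paragraph{Example.}
Let the atoms $Z(\vec C,B)$ be independent and uniform, where $\vec C$ is a list of $K$ variables. Writing $\avg$ for an average over the domain, put
\begin{equation}\label{eq:e}
e=\avg_{\vec C,B,B'}Z(\vec C,B)\,Z(\vec C,B').
\end{equation}
This is a linear combination of family proportions. Only terms with $B=B'$ contribute to its mean, which is exactly $1/n$. It is also an average of $n^K$ independent terms in $[0,1]$, one for each value of $\vec C$. A fixed feature can thus measure $1/n$ to any prescribed polynomial accuracy. The network can then evaluate an existential quantifier by comparing the proportion of witnesses with $e/2$.

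\section{Related Work}
To our knowledge, the limit of $P_n$ has not been studied for RDNs.

\emph{Acyclic models.} Convergence laws for relational Bayesian networks go back to Jaeger \cite{Jaeger1998}. The results closest to Theorem~\ref{thm:conv} are Weitk\"amper's for logistic and other continuous functions of proportions \cite{Weit2021,Weit2022}, and Koponen and Weitk\"amper's for continuous aggregation functions \cite{KW2022}. Graph neural networks of fixed depth with mean aggregation obey similar laws \cite{AdamDay2024}. All these models are evaluated along an acyclic order. Theorem~\ref{thm:conv} permits cycles, and Theorem~\ref{thm:main} shows that with cycles, continuity is not enough.

\emph{Markov Logic Networks.} Mittal et al.\ \cite{Mittal2019} scale weights with the domain size. Koponen \cite{Koponen2025} determines the asymptotics of quantifier-free networks with one unary predicate, and Tousinejad and Koponen \cite{TK2026} treat coloured digraphs. These models have an explicit formula for the joint distribution, which RDNs lack.

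\emph{Nonconvergence.} Monadic second-order sentences need not have limiting probabilities \cite{KS1985}, and relational models with logical constraints can encode spectra of sentences \cite{Jaeger2000}. Those constructions use quantifiers. Our query is a single atom, and our Gibbs probabilities are fixed analytic functions of proportions.

\emph{Techniques.} The proof of Theorem~\ref{thm:conv} adapts Dobrushin's comparison method \cite{Dobrushin1970} to two domain sizes. The approximation of averages by differential equations follows Kurtz \cite{Kurtz1970}. Polynomial differential equations are known to simulate Turing machines \cite{Graca2008}, and invariant measures of noisy systems have been related to space-bounded computation \cite{Braverman2015}. Our three banks of periodically pumped bistable elements follow parametron logic \cite{Goto1959,KL1970}.

\section{Conclusion and Future Work}
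Proportion features remove the domain size from each Gibbs probability. Up to gain 1, they also remove it from query probabilities in the limit. Just above gain 1, they allow any behaviour that is computable in polynomial space and bounded away from 0 and 1.

Our templates have large arities and tuned parameters, and we do not claim that learned templates behave like them. The proof tolerates errors $O(n^{-s})$ in the nonzero fields, for a constant $s$, so rounding the parameters to $k$ bits preserves the behaviour for $n$ up to $2^{k/s}$. We leave open whether convergence can fail on an open set of parameters, and whether it can fail with functors of arity at most two.

\section*{Appendix: Proofs of the Convergence Law and the Characterization}
We first prove Theorem~\ref{thm:conv} and the implication from (a) to (b). The implication from (c) to (a) is trivial. The remaining subsections prove that (b) implies (c). Throughout, $n$ is large and implied constants depend only on the template. An update draws a uniform number in $[0,1]$ and sets the atom to $+1$ if that number is below its Gibbs probability.

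\subsection*{A.1\quad Comparing two domain sizes}

\begin{lemma}\label{lem:compare}
Let $n\le n'$ and let $(x,x')$ be any coupling of $P_n$ and $P_{n'}$. Let $d_f$ be the maximum of $\E|x_\xi-x'_\xi|$ over atoms $\xi=f(\vec a)$ with distinct arguments in $[n]$. For each such atom, uniformly in $n'$,
\[
\E|h_\xi(x)-h_\xi(x')|\le(Id)_f+o(1).
\]
\end{lemma}
\begin{proof}
Fix $F\ni T_f$. Let $D$ be the fraction of groundings that are relevant and $\Psi$ the mean of $\psi_F$ over them. Let $x''$ be the restriction of $x'$ to $[n]$. All quantities are bounded, so we may ignore events of probability $o(1)$.

(1) In the stationary chain, an atom is $+1$ whenever its last uniform number was below $p_0$. These events are independent. By Chebyshev's inequality, $D\ge p_0^{k_F}-o(1)$ in each of $x,x',x''$ with probability $1-o(1)$.

(2) All but an $O(1/n)$ fraction of the groundings are injective. In these, each atom has distinct arguments, and $\xi$ occurs only as $T_f$. Hence $F$ contributes $\Psi+o(1)$ to the field.

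(3) Take a bounded function of the values that $x'$ gives to a grounded family. Let $X''$ and $X'$ be its averages over groundings in $[n]$ and in $[n']$. By permutation invariance, the expected product of its values at two groundings is the same for all injective pairs that share no individual outside $\vec a$. These are all but an $O(1/n)$ fraction of the pairs in each term of $\E(X'-X'')^2$, which is therefore $O(1/n)$. Apply this to the numerator and denominator of $\Psi$. With (1), it gives $\E|\Psi(x')-\Psi(x'')|=o(1)$.

(4) For a node $V$, let $\Delta_V$ be the average over all groundings of the absolute difference between its values in $x$ and $x''$. To pass from $x$ to $x''$, first change the attributes. This changes $\Psi$ by at most $\sum w(F,V)\Delta_V/D(x)$, summed over attribute nodes. Then change the relationships. The uniform distributions on two sets $U,U''$ have total variation distance at most $|U\triangle U''|/|U|$. So $\Psi$ changes by at most the same expression, summed over relationship nodes. Take expectations, use (1), and sum over $F$. \qed
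\end{proof}

\begin{proof}[of Theorem~\ref{thm:conv}]
Run the chains on $[n]$ and $[n']$ with the same update times and uniform numbers on common atoms. Let $(x,x')$ have a stationary distribution of this joint chain. Stationarity gives
$\E|x_\xi-x'_\xi|=\E|\tanh h_\xi(x)-\tanh h_\xi(x')|$.
Since $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$, Jensen's inequality and Lemma~\ref{lem:compare} yield
\[
d_f\le2\tanh\bigl((Id)_f/2\bigr)+o(1).
\]
Any limit point $d$ as $n\to\infty$ therefore has $(Id)_f>d_f$ whenever $d_f>0$. If $d\ne0$, then $Id\ge\gamma d$ for some $\gamma>1$, and the gain exceeds 1. So $d\to0$ uniformly in $n'$, and $P_n(q)$ is a Cauchy sequence. \qed
\end{proof}

\subsection*{A.2\quad The space bound}

\begin{lemma}
Condition (a) of Theorem~\ref{thm:main} implies condition (b).
\end{lemma}
\begin{proof}
The marginal lies in $[p_0,1-p_0]$. Let $k=n^{O(1)}$ be the number of ground atoms. Each nonzero transition rate is at least $p_0$, and can be approximated in polynomial time by a dyadic number with relative error $2^{-k-n}$. By the Markov chain tree theorem, stationary probabilities are ratios of sums of products of $2^k-1$ rates. The approximation thus changes them by a factor $1+O(2^{-n})$. The approximate marginal is a ratio of sums of minors of an integer matrix of order $2^k$. Integer determinants, sums and quotients are computable in space polylogarithmic in the input size \cite{BCP1983}. Recomputing entries when needed, we use space polynomial in $n$. \qed
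\end{proof}

\subsection*{A.3\quad A program that starts itself}
An \textbf{expression} is built from rational constants and atoms with distinct variables by sums, products and averages. A \textbf{program} has finitely many relation symbols $S$, possibly nullary. A state assigns $\pm1$ to every \textbf{bit} $S(\vec a)$. Each bit has an external input $c\in[-1,1]$, its \textbf{coin}. Each symbol has a \textbf{gate} $\Gamma$, an expression in the bits, the bit's own coin, and $\epsilon=1/n$. In one step, all bits are simultaneously replaced by the signs of their gates.

\begin{lemma}\label{lem:program}
Let $k_n\in\{0,\dots,n\}$ be computable in space polynomial in $n$. There is a program, with a set of states called \emph{ordered}, such that:
\begin{enumerate}
\item If the coins are $\pm1$, all gates satisfy $|\Gamma|\ge n^{-7}$ in every state.
\item For a certain fixed $\pm1$ setting of the coins, every state becomes ordered within three steps.
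\item In an ordered state the gates do not depend on the coins, and the next state is ordered.
\item After $2^{n^{O(1)}}$ steps from any ordered state, a unary relation $\mathit{Out}$ has exactly $k_n$ true bits and never changes again.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $[S]=(1+S)/2$. A binary symbol $O$ has the gate $[\mathit{Lin}]\,O(A,B)+(1-[\mathit{Lin}])\,c$. The nullary symbol $\mathit{Lin}$ has the gate
\begin{multline*}
\frac{\epsilon^3}2\Bigl(\avg_{A,B}[O(A,B)]-\frac{1-\epsilon-\epsilon^2}2\Bigr)\\
-\avg_{A,B,C}[O(A,B)]\Bigl([O(B,A)]+[O(B,C)]\bigl(1-[O(A,C)]\bigr)\Bigr).
\end{multline*}
If $O$ is not a strict partial order, this is at most $-\epsilon^3/2$. For a strict partial order with $t$ pairs, it equals $\frac{\epsilon^5}2(t-\binom n2+\frac12)$. So it is positive exactly when $O$ is a linear order. Call a state ordered if $O$ is a linear order and $\mathit{Lin}$ is true. No other gate will use coins, which gives part 3.

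For part 2, let the coins of $O$ describe the usual order on $[n]$. If $\mathit{Lin}$ is true at steps 0 and 1, the state at step 1 is ordered. Otherwise $O$ equals the usual order from step 2 on, and $\mathit{Lin}$ is true at step 3.

Given a linear order, equality is first-order definable. Configurations of a polynomial-space machine on input $1^n$ can be encoded by relations so that the initial and the next configuration are first-order definable. So is the increment of a binary counter with polynomially many bits \cite{Immerman1999}. Take a deterministic machine that marks $k_n$ of its first $n$ cells and then stays in its final configuration. Take a cyclic counter whose period exceeds the running time by at least one. In each \emph{round}, increment the counter. If it is zero, copy the marks to $\mathit{Out}$ and reset the machine. Otherwise advance the machine. Whatever the initial relations are, $\mathit{Out}$ is correct from the second reset on.

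To implement rounds, remove repeated variables from atoms by using equality, and add a symbol for each subformula. Boolean connectives have polynomial gates with values $\pm1$. The formula $\exists B\,S(\vec A,B)$ has the gate $\avg_B[S(\vec A,B)]-\epsilon/2$. Add a cyclic counter on constantly many nullary bits, with period greater than the formula depth plus two. The relations updated in a round copy their update formulas when this counter is zero, and otherwise keep their values. All rounds after the first are then executed correctly. This proves part 4, and part 1 holds for each gate used. \qed
\end{proof}

\subsection*{A.4\quad The template}
Assume (b). Fix a rational $\beta\in(1,\rho)$, and let $m>0$ solve $m=\tanh\beta m$. Fix an integer $M>0$ with $\tanh Mm>1-2\alpha$. In polynomial space we can compute $k_n\in\{0,\dots,n\}$ with
\begin{equation}\label{eq:kn}
\tanh\bigl(Mm(2k_n/n-1)\bigr)=2r_n-1+o(1).
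\end{equation}
Take the program of Lemma~\ref{lem:program} for $k_n$. Let $d\ge1$ bound the degrees of its gates in the bits.

We specify the template by an expression $H_f$ for each functor $f$, whose free variables occur in $T_f$. Different functors use disjoint sets of variables. After renaming bound variables, $H_f=\avg_{\vec B}\psi(V_1,\dots,V_k)$ for a polynomial $\psi$ and atoms $V_i$. Make the $V_i$ auxiliary parents of $T_f$, with uniform distributions, and set
\[
\theta(T_f=t\mid V_1,\dots,V_k)=\frac{\exp(t\psi)}{2\cosh\psi}.
\]
This template is rational, and no main node has a child. All functors are attributes. The field of an $f$-atom is $H_f$, up to a constant times the fraction of groundings in which some parent is that very atom.

The functors are as follows, and Table~\ref{tab:fields} gives their expressions. The constants $K$ and $\kappa\in(0,1)$ are chosen below.
\begin{itemize}
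\item The functor $Z$ supplies the expression $e$ of \eqref{eq:e}.
\item A coin is an average $c=\avg_Bf(\vec A,B)$ of a coin functor. There is one coin for each bit of the program and one for the clock.
\item A \textbf{register} is an average $y=\avg_{\vec C}f(\vec A,\vec C)$ over $N=n^K$ atoms, where $H_f$ depends only on $\vec A$. Two registers $u,v$ form the \textbf{clock} $\zeta=u+iv$.
\item There are three \textbf{banks}, indexed modulo 3. Each has a register for every bit and one \textbf{reference} register.
\item The output averages are $\ell(A)=\avg_{\vec C'}L(A,\vec C')$, each over $N'=n^{22}$ atoms. The query functor is $Q(A)$.
\end{itemize}
The \textbf{pump} of bank $j$ is $g_j=\delta\,\mathrm{Re}(\zeta\bar\omega_j)$, where $\omega_0=1$, $\omega_1=(-8+15i)/17$ and $\omega_2=\bar\omega_1$. For a bit in bank $j$, form $\tilde\Gamma$ from its gate as follows. Replace $\epsilon$ by $e$ and the bits by the registers of bank $j-1$. Then multiply each monomial by a power of that bank's reference register, so that its degree in the registers is $d$.

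\begin{table}[t]
\centering
\caption{The template. Here $\delta$ abbreviates the expression $\kappa e^7$, $y$ is the register's own value, and $c$ is the corresponding coin.\label{tab:fields}}
\begin{tabular}{l@{\qquad}l}\hline
Atoms of & Expression $H$\\\hline
$Z$ and the coin functors & $0$\\
clock register $u$ & $(1+\delta^{10})u-\delta^8v+\delta^{16}c$\\
clock register $v$ & $(1+\delta^{10})v+\delta^8u$\\
a bit register in bank $j$ & $(1+g_j)y+\delta^{11}\tilde\Gamma+\delta^{13+3d}c$\\
the reference register in bank $j$ & $(1+g_j)y+\delta^{11+3d}$\\
$L(A,\vec C')$ & $\beta\ell(A)+{}$sum of the three registers of $\mathit{Out}(A)$\\
$Q(A)$ & $M\avg_B\ell(B)$\\\hline
\end{tabular}
\end{table}

Group the functors in the order: $Z$ and coins, registers, $L$, $Q$. Then $I$ is block triangular. Its diagonal blocks are $0$, a matrix with row sums $1+O(\kappa)$ independent of $K$, $\beta$, and $0$. Fix a rational $\kappa$ so small that the gain is below $\rho$.

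From now on $\delta$ is the number $\kappa n^{-7}$. Put $s=7(20+3d)+1$ and $\eta=n^{-s}\le\delta^{20+3d}$. We run the chain from $P_n$ until time $\tau=2^{n^b}$. The constant $b$ is chosen in Section~A.6, independently of $K$, and we set $K=2s+b+1$.

\begin{lemma}\label{lem:noise}
For each register $y$ there is a Lipschitz process $z\in[-1,1]$, determined by the past of the chain, with the following property. On an event $\mathcal E$ of probability $1-o(1)$, for all registers and throughout $[0,\tau]$,
\[
y=z+O(\eta)\qquad\text{and}\qquad\dot z=\tanh H-z+O(\eta)\quad\text{almost everywhere}.
\]
Here $H$ is evaluated at the processes $z$, the actual coins, and $e=1/n$.
\end{lemma}
\begin{proof}
Let $\bar t$ be the mean of $\tanh h_\xi$ over the atoms of the register. Define $z$ by $\dot z=\bar t-z$ and $z(0)=y(0)$. The process $X=y-y(0)-\int(\bar t-y)\,dt$ is a martingale with jumps at most $2/N$. Its predictable quadratic variation grows at rate at most $4/N$. A martingale with jumps at most $J$ and predictable variation at most $V$ deviates by $\eta$ with probability at most $2\exp(-\eta^2/(2J\eta+2V))$ \cite{Geer1995}. So on a given unit interval, $X$ moves by more than $\eta$ from its initial value with probability at most $2\exp(-N\eta^2/12)$. If this happens on no interval $[k,k+1]$, integration by parts gives
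\[
y(t)-z(t)=\int_0^t\exp(t'-t)\,dX(t')=O(\eta).
\]
The atoms of $Z$ are independent and uniform initially and after each of their updates, of which there are $nN\tau$ in expectation. Each time, $|e-1/n|>\eta$ has probability at most $2\exp(-2N\eta^2)$ by Hoeffding's inequality. Since $N\eta^2=n^{b+1}$, a union bound excludes all these deviations.

Finally, the fields in a register differ from its expression by $O(1/N)$. Expressions are Lipschitz in the maximum norm, uniformly in $n$. \qed
\end{proof}

\subsection*{A.5\quad The clock and the banks}
This subsection is deterministic. We work on $\mathcal E$ and write $u,v,y$ for the corresponding processes $z$. Let $\chi(x)=x-\tanh x$. We use $|\chi'(x)|\le x^2$, and $x^4/5\le x\chi(x)\le x^4/3$ on $[-1,1]$.

\begin{lemma}\label{lem:clock}
The clock never leaves the annulus $\delta^5\le|\zeta|\le4\delta^5$. In the annulus, $\arg\zeta$ grows at rate $(1+o(1))\delta^8$, and $|\dot\zeta|=O(\delta^{13})$. For each value of $\zeta(t_0)$ there is a sign such that, if the clock's coin equals this sign on $[t_0+1,t_0+\delta^{-15}]$, the clock reaches the annulus by the end of that interval.
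\end{lemma}
\begin{proof}
With $R=|\zeta|$, Lemma~\ref{lem:noise} gives
\[
\dot\zeta=(\delta^{10}+i\delta^8)\zeta+\delta^{16}c-\bigl(\chi(u)+i\chi(v)\bigr)+O(\delta^8R^3+\delta^{20}).
\]
The term $\chi(u)+i\chi(v)$ has modulus at most $R^3/3$ and radial component at least $R^3/10$. Hence $\dot R>0$ at $R=\delta^5$, and $\dot R\le-2\delta^{15}$ for $R\ge4\delta^5$. This proves invariance and entry from outside. The two rates can be read off the equation.

Suppose $R(t_0)<\delta^5$. For $c=\pm1$, let $\zeta_c=-\delta^{16}c/(\delta^{10}+i\delta^8)$, of modulus $(1+o(1))\delta^8$. These two points are opposite, so we can choose $c$ such that $D=|\zeta-\zeta_c|\ge|\zeta_c|$ at time $t_0$. In the next time unit $\zeta$ moves by $O(\delta^{13})$. Afterwards, while $R\le\delta^5$ and $D\ge0.9|\zeta_c|$, we have $R\le2.12D$ and
\[
\dot D\ge\delta^{10}D-(\tfrac13+o(1))\delta^{10}R-O(\delta^{20})\ge\delta^{10}D/4.
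\]
The annulus is thus reached in time $O(\delta^{-10}\ln(1/\delta))$. \qed
\end{proof}

Suppose the clock is in the annulus, so that $|g_j|\le4\delta^6$. Write the expression of a bank register as $(1+g_j)y+a$, where $a=O(\delta^{11})$. The mean value theorem gives
\[
\dot y=\mu\,(g_jy+a)-\chi(y)+O(\eta),
\]
where $\mu\in(0,1]$ is the derivative of $\tanh$ at a point within $O(\delta^6)$ of $y$. While $|y|\ge5\delta^3$, it follows that $|y|$ decreases at rate at least $\delta^9$. So after a further time $\delta^{-9}$, all bank registers satisfy $|y|\le5\delta^3$ permanently. We assume this for the rest of the subsection.

The \textbf{phase} of bank $j$ is $\phi=\arg\zeta-\arg\omega_j$. The phase of bank $j-1$ is ahead of it by between $118^\circ$ and $124^\circ$. Put $Y=y/\delta^3$, $G=g_j/\delta^6$ and $\lambda=\delta^{2+3d}\le\delta^5$. Since $\mu=1-O(\delta^6)$,
\begin{equation}\label{eq:normal}
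\frac{dY}{d\phi}=\frac{1+o(1)}{\delta^2}\Bigl(GY-(1+O(\delta^6))\frac{Y^3}3+W\Bigr).
\end{equation}
Here $G$ is $\cos\phi$ times a factor in $[1,4]$, and $dG/d\phi=O(1)$. For a reference register, $W=(1+o(1))\lambda$. For a bit register, homogeneity gives
\begin{equation}\label{eq:bias}
W=\lambda\bigl(\tilde\Gamma(Y_{\rm prev})+\delta^2c+o(\delta^2)\bigr),
\end{equation}
where $Y_{\rm prev}$ lists the scaled registers of the previous bank. In both cases $W=O(\lambda)$.

\begin{lemma}\label{lem:register}
Let $\sigma=\pm1$. In each revolution of the clock, a bank register behaves as follows.
\begin{enumerate}
\item (Erase) $Y=O(\lambda)$ on $[100^\circ,265^\circ]$.
\item (Write) If $\sigma W\ge\lambda\delta^2/2$ on $[-100^\circ,-80^\circ]$, then $\sigma Y\ge0$ on $[-95^\circ,-80^\circ]$ and $\sigma Y\ge1/4$ at $-80^\circ$.
\item (Resolve) If $\sigma Y\ge0$ at $-10^\circ$, and $\sigma W\ge\lambda\delta^2/2$ from one time unit later until $0^\circ$, then $\sigma Y\ge1/4$ at $0^\circ$.
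\item (Hold) If $\sigma Y\ge1/4$ at $\phi_0\in\{-80^\circ,0^\circ\}$, then $\sigma Y=\sqrt{3G}+O(\delta^2)$ on $[\phi_0+5^\circ,80^\circ]$, and $\sigma Y\ge-O(\delta^3)$ on $[\phi_0,270^\circ]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry let $\sigma=1$. A prime denotes $d/d\phi$, and all estimates come from \eqref{eq:normal}.

(1) On $[95^\circ,265^\circ]$ we have $G\le-0.08$, so $|Y|'\le\delta^{-2}(-0.07|Y|+O(\lambda))$. Five degrees suffice for the decay.

(2) On $[-100^\circ,-95^\circ]$, while $Y\le0$, we have $Y'\ge0.07\delta^{-2}|Y|+\lambda/4$. So $Y$ reaches 0 within phase $O(\delta^2\ln(1/\delta))$. It cannot become negative while $W>0$. On $[-85^\circ,-80^\circ]$ we have $G\ge0.08$, so $Y'\ge0.05\delta^{-2}Y+\lambda/4$ for $0\le Y\le1/4$. Thus $Y$ reaches $1/4$ within phase $O(\delta^2\ln(1/\delta))$ and stays above it.

(3) One time unit is phase $O(\delta^8)$, after which $Y\ge-O(\delta^6\lambda)$. For such negative $Y$ the term $W$ dominates, so $Y'\ge\lambda/4$ and $Y$ returns to 0 within phase $O(\delta^6)$. Then it grows as in (2).

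(4) On $[-80^\circ,80^\circ]$ we have $G\ge0.17$, so $Y$ cannot fall below $1/4$. Let $Y_*=\sqrt{3G}\ge0.7$. Since $GY-Y^3/3=-Y(Y+Y_*)(Y-Y_*)/3$ and $Y_*'=O(1)$,
\[
|Y-Y_*|'\le-\delta^{-2}|Y-Y_*|/20+O(1).
\]
This gives the first claim. On $[80^\circ,90^\circ]$ we have $Y'\ge-O(\delta^3)$ whenever $0\le Y\le\delta^2$, so $Y$ stays positive. On $[90^\circ,270^\circ]$ we have $Y'\ge-O(\delta^3)$ whenever $Y\le0$. This gives the second claim. \qed
\end{proof}

A bank \textbf{holds} a program state in a given revolution if the hypothesis of Hold is met by each bit register, with $\sigma$ the value of its bit. By Write, the reference register always meets it with $\sigma=1$.

\begin{lemma}\label{lem:step}
Suppose that bank $j-1$ holds $x$. Suppose also that $x$ is ordered, or that the coins are constant and $\pm1$ while bank $j$ passes through $[-100^\circ,-80^\circ]$. Then the hypothesis of Write holds in bank $j$ with the signs of the successor of $x$. In particular, bank $j$ holds that successor.
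\end{lemma}
\begin{proof}
During this window the phase of bank $j-1$ lies in $[18^\circ,44^\circ]$, where its pump satisfies $3G>1$. By Hold and homogeneity,
\[
\tilde\Gamma(Y_{\rm prev})=(3G)^{d/2}\,\Gamma(x)+O(\delta^2).
\]
Let $\sigma$ be the sign of $\Gamma(x)$. Lemma~\ref{lem:program} gives $|\Gamma(x)|\ge n^{-7}\ge\delta$. So \eqref{eq:bias} yields $\sigma W\ge\lambda(\delta-O(\delta^2))\ge\lambda\delta^2/2$. \qed
\end{proof}

The constant in Hold is the same in every revolution, so errors do not accumulate.

\subsection*{A.6\quad The stationary distribution}

\begin{lemma}\label{lem:start}
For every sufficiently large constant $b$, the following holds with probability $1-o(1)$. There are signs $\sigma_1,\dots,\sigma_n$, exactly $k_n$ of them positive, such that throughout $[\tau/2,\tau]$ the sum of the three registers of $\mathit{Out}(a)$, multiplied by $\sigma_a$, lies in $[\delta^3,16\delta^3]$.
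\end{lemma}
\begin{proof}
We show that the coins eventually start the program by chance. Divide time into consecutive \emph{attempts} of three stages. At the start of each stage we prescribe signs for the coins, as a function of the past. Coins not mentioned are prescribed $+1$.
\begin{enumerate}
\item Prescribe the clock's coin as in Lemma~\ref{lem:clock}. Wait for time $3\delta^{-15}$, and then until bank 0 has phase $-10^\circ$.
\item Prescribe to each bit's coin the sign of its register in bank 0, with $+1$ for zero. Wait until phase $0^\circ$.
\item Prescribe the coins as in part 2 of Lemma~\ref{lem:program}. Wait for one revolution.
\end{enumerate}
We clip the duration of each stage to $[1,4\delta^{-15}]$, so that the stages are defined on every sample path. A stage \emph{succeeds} if each coin atom is updated exactly once in its first time unit, takes the prescribed sign, and is not updated again during the stage. Coin atoms have field 0, and their number is a polynomial in $n$ that does not depend on $K$. Given the past, all three stages therefore succeed with probability at least $\exp(-n^{b_0})$, where $b_0$ does not depend on $K$. For large $b$, some attempt succeeds before time $\tau/4$ with probability $1-o(1)$.

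Consider a path in $\mathcal E$ with such an attempt. In stage 1 the clock reaches the annulus, the bank registers become small, and many revolutions pass. No stage is clipped. In stage 2, bank 2 has phase in $[108^\circ,124^\circ]$. Erase gives $\tilde\Gamma(Y_{\rm prev})=O(\lambda)=o(\delta^2)$, so $W=\lambda\delta^2(c+o(1))$ for the bit registers of bank 0. By Resolve, bank 0 holds some state. In stage 3, Lemma~\ref{lem:step} executes three steps, and the state becomes ordered. From then on the banks execute the program whatever the coins do.

A step takes time $O(\delta^{-8})$. For large $b$, part 4 of Lemma~\ref{lem:program} shows that every bit $\mathit{Out}(a)$ has its final value $\sigma_a$ by time $\tau/3$. On $[\tau/2,\tau]$, Write and Hold then give $\sigma_aY\ge-O(\delta^3)$ at all phases for its three registers. At every time some bank has phase in $[-62^\circ,62^\circ]$, where $\sigma_aY\ge\sqrt{3\cos62^\circ}-o(1)>1.1$. Also $|Y|\le5$. The actual registers differ from the processes $z$ by $O(\eta)=o(\delta^3)$, which proves the claim. \qed
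\end{proof}

Fix such a $b\ge24$. It remains to amplify these small signals.

\begin{lemma}\label{lem:output}
Under $P_n$, $\ \avg_a\ell(a)-m(2k_n/n-1)\to0$ in probability.
\end{lemma}
\begin{proof}
Consider the Curie--Weiss chain on $N'$ atoms, in which the field of an atom is $\beta/N'$ times the sum of the others, plus a constant $h$. It is reversible. Its stationary average $\ell$ has probabilities proportional to
\[
\binom{N'}{N'(1+\ell)/2}\exp\bigl(N'(\beta\ell^2/2+h\ell)\bigr).
\]
Take $h\in\{\pm\delta^3/2,\pm17\delta^3\}$. Since $h\to0$, Stirling's formula shows that $|\ell|\to m$ in probability, as in the case $h=0$ \cite{Ellis1985}. The probabilities of $\ell$ and $-\ell$ have ratio $\exp(2N'h\ell)$, and $N'|h|\to\infty$. So $\ell\to m\,\mathrm{sign}(h)$ in probability. From any state, the chain is in the all-plus state one time unit later with probability at least $\exp(-O(N'))$. After time $\tau/2$ it is therefore within $o(1)$ of stationarity in total variation.

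Fix $a$. From time $\tau/2$, run these four chains with the update times and uniform numbers of the atoms $L(a,\cdot)$. For each sign, start the chain with the smaller $h$ from all minus and the other from all plus. On the event of Lemma~\ref{lem:start}, the field of an atom $L(a,\cdot)$ is $\beta/N'$ times the sum of the others, plus a term between $\sigma_a\delta^3/2$ and $17\sigma_a\delta^3$. Here we used $1/N'=o(\delta^3)$. Updates are monotone, so $L(a,\cdot)$ stays between the two chains of sign $\sigma_a$. Hence at time $\tau$ we have $\ell(a)-\sigma_am\to0$ in probability, uniformly in $a$. These differences are bounded, so their average over $a$ also tends to 0. The state at time $\tau$ has distribution $P_n$. \qed
\end{proof}

We can now complete the proof of Theorem~\ref{thm:main}. By stationarity, Lemma~\ref{lem:output} and \eqref{eq:kn},
\[
P_n\bigl(Q(1)=+1\bigr)=\tfrac12+\tfrac12\,\E\tanh\Bigl(M\avg_a\ell(a)\Bigr)=r_n+o(1).
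\]
The template is rational, has no relationships, and has gain less than $\rho$. The program and the constants $\beta,M,d,\kappa,s,b,K$ can be computed from the data in (b) and from $\rho$. Thus (b) implies (c). \qed

\end{document}
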